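# FLAT: Tight Worst-Case Bounds on the Online SLO Tax of Disaggregated LLM Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decode pool of a disaggregated large language model (LLM) service must deliver tokens on time without knowing when a response will end. We determine how much hardware this uncertainty costs in the bandwidth-bound decode model of SARA (Liu et al., 2026). Traces are arbitrary, and the service level objective (SLO) bounds every gap between consecutive tokens. Suppose that outputs have at most $L$ tokens, and that some pool, able to read the model weights $\beta$ times per gap, could meet every SLO with hindsight. To miss at most a fraction $\varepsilon\le 1/2$ of the requests, an online scheduler needs, in the worst case,

$$\Theta\Big(\min\big\{\beta,\ \sqrt{\log L},\ \sqrt{\log(1/\varepsilon)}\big\}\Big)$$

times that pool's capacity. The lower bound holds for every randomized scheduler. It uses heavy-tailed outputs under which the key and value (KV) cache is a martingale. The upper bound is attained by FLAT, a deterministic **F**ramed **L**east-**A**ttained-**T**okens scheduler. In contrast, continuous batching with direct admission has worst-case factor $\Theta(\log L/\log\log L)$, even if almost all requests may miss. Finally, when no misses are allowed, the factor is unbounded even for deterministic schedulers that are told each output length on arrival.

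## I. Introduction

Reasoning and agentic applications produce responses whose lengths span several orders of magnitude. Providers increasingly serve them on separate prefill and decode pools [2]. In the decode pool, each iteration reads the model weights and the KV caches of the batched requests. A limit on the time per output token (TPOT) therefore limits how much cache the pool can carry.

Liu, Yu, Gao, and Zhang [1] turn this relation into a provisioning framework, SARA, and call the hardware needed beyond stability the *SLO tax*. Their analysis fixes the arrivals to be Poisson and the scheduler to be continuous batching [3]. It leaves open how much a better scheduler could save on time-varying traffic, and how much no scheduler can save.

The difficulty is that spare bandwidth has two opposite effects. Running a request ahead of schedule frees its cache if the request ends, but enlarges the cache if it continues. With hindsight, one accelerates only the requests that will end soon. We call the cost of lacking hindsight the *online SLO tax*, and determine it up to absolute constants.

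### A. Related Work

Queueing analyses of LLM serving give stability conditions [4] and latency approximations for sizing a deployment [1], [5]. Among systems, Kairos [6] is closest to our scheduler. It spends TPOT slack on extra iterations for short requests, and is evaluated experimentally.

Worst-case analyses have concentrated on latency under a fixed memory budget. Jaillet et al. [7] proved an $\Omega(\sqrt n)$ deterministic lower bound for $n$ requests, which D'Ambrosio [8] made linear. Feng et al. [9] obtained a constant ratio for total completion time with unknown output lengths. Bao [10] proved mean and percentile latency barriers for such schedulers. These results compare latency on equal hardware. To our knowledge, the extra hardware needed to meet a bound on every token gap has not been characterized.

Several of our tools have classical sources:

- Speed augmentation and least-attained-service scheduling are studied in [11], [12]. For jobs of fixed weight, constant extra speed there compensates for unknown sizes.
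- Allowing an $\varepsilon$ fraction of rejections follows [13], and our window argument resembles [14].
- Lower bounds from uninformative size distributions go back to [15].
- A square-root balance over geometric time scales appears in dynamic bin packing [16].
- Separating requests by whether the output has outgrown the prompt follows [9].

### B. Contributions

All results concern the model of Sec. II.

- We prove a lower bound on the capacity of every randomized online scheduler. No constant hardware factor suffices uniformly in $\beta$, $L$, and $\varepsilon$.
- We develop FLAT, which matches this bound in all three parameters.
- We determine the worst-case factor of continuous batching with direct admission. At any fixed attainment target below one, it exceeds that of FLAT by an unbounded ratio.
- We show that exact knowledge of output lengths does not make the factor constant for deterministic schedulers that must meet every SLO.

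*Notations:* $\log$ has base two, $t^+=\max\{t,0\}$, and $1/0=\infty$. Asymptotic notation hides absolute constants only.

## II. System Model

### A. Decode Model

We use the bandwidth-bound iteration time of [1]. Time is measured in units of the TPOT threshold $\tau_{\rm dec}$, and memory in units of one token's cache size $g\gamma$. For $k_{\rm d}$ devices of memory bandwidth $B_{\rm HBM}$ and weights of size $\Omega_{\rm LLM}$, define

$$C=\frac{k_{\rm d}B_{\rm HBM}\tau_{\rm dec}}{g\gamma},\qquad W=\frac{\Omega_{\rm LLM}}{g\gamma}>0 .$$

The *capacity* $C$ is proportional to the number of devices.

A *trace* is a finite set of requests. Request $n$ arrives at time $r_n$, with integer input length $p_n\ge1$ and output length $o_n\in\{1,\dots,L\}$. After receiving $x_n$ tokens, it has *context* $p_n+x_n$.

An iteration on a set $S$ of arrived, unfinished requests *reads* their contexts and has cost

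$$W+\sum_{n\in S}(p_n+x_n).$$

It lasts for its cost divided by $C$, and then delivers one token to each member of $S$. Iterations run one at a time without interruption. A scheduler may choose any $S$, idle, or drop requests.

### B. Service Metric

A request *meets the SLO* if its first decode token comes within one time unit of its arrival, and each later token comes within one unit of the previous one. Otherwise, or if it is dropped, it *misses*. The attainment target is $p_{\rm SLO}=1-\varepsilon$. This metric is per request, whereas [1] computes a quantile of the iteration time.

### C. Problem Formulation

A trace is *$M$-feasible* if some schedule of capacity $M$, chosen with hindsight, meets every SLO. Put $\beta=M/W$.

An *online* scheduler knows $M,W,L,\varepsilon$. It learns $p_n$ on arrival and learns $o_n$ only when the request finishes. Call $\kappa$ sufficient if some randomized online scheduler of capacity $\kappa M$ has expected miss fraction at most $\varepsilon$ on every $M$-feasible trace. The online SLO tax $\kappa^\star$ is the infimum of the sufficient $\kappa$.

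**Theorem 1.** *For $L\ge2$, $M\ge W+L$, and $0\le\varepsilon\le1/2$,*

$$\kappa^\star=\Theta\Big(\min\big\{\beta,\sqrt{\log L},\sqrt{\log(1/\varepsilon)}\big\}\Big).$$

The condition $M\ge W+L$ says only that one output of length $L$ can be served. Sec. III proves the lower bound and Sec. IV gives the upper bound.

## III. Analysis

### A. Consequences of Feasibility

**Lemma 1.** *In any schedule of capacity $C$, at any time $T$, the arrived and unfinished requests that meet the SLO have total context at most $2C$.*

*Proof.* Each receives its next token in $(T,T+1]$, from an iteration of duration at most one. All these iterations lie in $(T-1,T+1]$. ∎

The SLO thus already bounds the cache, and we impose no separate memory constraint.

Fix an $M$-feasible trace and a hindsight schedule for it. At a time $T$, let $G$ be the requests that this schedule has finished, and let $H$ be the other arrived requests. We use three facts.

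**(F1)** $\sum_H p_n\le2M$ and $\sum_H(T-r_n)\le2M$. This follows from Lemma 1, since each hindsight context is at least $p_n+\lfloor T-r_n\rfloor$.

**(F2)** The requests of $G$ that arrived in $[T-D,T]$ need total reading at most $MD$, and each has $o_n\le\beta D$. If some of them have $v\le x_n<o_n$ in another schedule, their total context there is at most $2MD/(v+1)$. Indeed, producing $x+1$ tokens reads at least $(x+1)(p+x)/2$.

**(F3)** For an integer $z\ge1$, at most $2M(\ell+z)/z^2$ requests with $o_n\ge z$ arrive in any interval of length $\ell$. Their first $z$ tokens read at least $z^2/2$ each and are produced within time $\ell+z$.

To build schedules, call $[k/2,(k+1)/2]$ *frame* $k$, and *admit* request $n$ at the start of frame $\lceil2r_n\rceil$. Suppose each frame's iterations cost at most $C/2$. Then a request meets the SLO if it is served in every frame from admission to completion.

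### B. A Lower Bound for Every Scheduler

**Proposition 1.** *Let $\sigma\ge2$ be an integer with*

$$\beta\ge8\sigma,\qquad M\ge L\ge3072\,\sigma^3\,2^{\sigma^2},\qquad \varepsilon<2^{-\sigma^2-3}.$$

*Then $\kappa^\star\ge\sigma/4608$.*

*Proof.* Put $K=\sigma^2$ and $L_0=K2^K$. Let $F$ be the power of two in $(M/(192\sigma),\,M/(96\sigma)]$. Then $F\ge16L_0$.

*1) The workload.* For $i=1,\dots,K$, burst $i$ arrives at time $-2^i$ and has $F/2^i$ requests of input length $2^i$. Their final contexts $Y=p+o-1$ are independent, lie in $[2^i,K2^i]$, and satisfy

$$\Pr(Y\ge y)=2^i/y\qquad\text{for integers } 2^i\le y\le K2^i .$$

Outputs are at most $L_0\le L$, and there are fewer than $F$ requests.

Let $N_i(y)$ count the requests of burst $i$ with $Y\ge y$. It is binomial with mean $F/y$, so Chebyshev's inequality gives $\Pr(N_i(y)>2F/y)\le y/F$. Sum this over all $i$ and all powers of two $y\in[2^i,K2^i]$. With probability at least $1-4L_0/F\ge3/4$,

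$$N_i(y)\le4F/y\qquad\text{for all } i \text{ and all } y\ge2^i. \tag{1}$$

*2) Traces satisfying (1) are $M$-feasible.* Call a request of burst $i$ *short* if $Y<\sigma2^i$, and *long* otherwise.

In each of the $2^i$ frames between $-2^i$ and $-2^{i-1}$, run $\sigma$ iterations on the short requests of burst $i$. This finishes them. They have a common context, so by (1) each iteration reads at most $4F$.

In every frame, also run one iteration on all long requests. In a frame starting at time $t$, those of burst $i$ have context $3\cdot2^i+2t$. There are at most $4F/(\sigma2^i)$ of them, and none remain unless $2t\le K2^i$. The iteration therefore reads at most

$$\frac{4F}{\sigma}\Big(3K+\sum_{i:\,2t\le K2^i}\frac{2t^+}{2^i}\Big)\le\frac{4F}{\sigma}\cdot5K=20\sigma F .$$

A frame costs at most $(\sigma+1)W+24\sigma F\le M/2$, as required.

*3) The online cache is a martingale.* Fix a scheduler of capacity $\kappa M$ with $\kappa\le\sigma/4608$, and fix its random bits. For request $n$ of burst $i$, define

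$$Z_n=\begin{cases}\text{its context}&\text{if it is unfinished},\\ K2^i&\text{if it finished with } Y=K2^i,\\ 0&\text{otherwise}.\end{cases}$$

Reveal the tokens delivered by time $0$ one at a time, in order of delivery, breaking ties by index. The history determines which request comes next. A token generated at context $y<K2^i$ changes $Z_n$ to $y+1$ with probability $y/(y+1)$, and to $0$ otherwise. A token generated at context $K2^i$ leaves $Z_n$ unchanged.

Each $Z_n$ is thus a martingale in $[0,L_0]$. Only one changes at each step, so they are uncorrelated. Their sum $Z$ at time $0$ satisfies

$$\mathbb E[Z]=KF,\qquad {\rm Var}(Z)\le\sum_n\mathbb E[Z_n^2]\le L_0KF .$$

Hence $\Pr(Z<KF/2)\le4L_0/(KF)\le1/4$.

*4) Many requests miss.* Finishing a request with $Y=K2^i$ reads at least $K^24^i/4$. By time $0$, at most $\kappa M2^i$ has been read for burst $i$. Its finished requests therefore contribute at most $4\kappa M/K$ to $Z$, and all finished requests contribute at most $4\kappa M$.

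By Lemma 1, unfinished requests that meet the SLO contribute at most $2\kappa M$. Moreover, $6\kappa M\le\sigma M/768<KF/4$. So if $Z\ge KF/2$, at least $KF/(4L_0)=2^{-K-2}F$ requests miss.

This event and (1) hold together with probability at least $1/2$. Averaging over the random bits, some trace satisfying (1) has expected miss fraction at least $2^{-K-3}>\varepsilon$. ∎

A single request with input length $\lfloor M-W\rfloor$ and one output token shows that $\kappa^\star\ge1/2$. Combining this with the largest admissible $\sigma$, when one exists, proves the lower bound of Theorem 1.

**Remark 1.** The arrival times are deterministic, so a perfect traffic forecast does not help. Also, the online SLO enters only through Lemma 1. The bound therefore holds under any weaker TPOT metric, provided that the caches of all successful requests must stay in a memory of size $2\kappa M$ from arrival to completion.

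## IV. SLO-Aware Decode Scheduling

The construction suggests a balance. Running requests at $\sigma$ times the required pace inflates the cache of those that continue to $O(\sigma M)$. It also leaves only $O(M/\sigma)$ of avoidable cache at each of the $\log L$ length scales. FLAT equates these two losses, and uses its miss allowance to reduce the number of scales that matter. Set

$$J=\big\lceil\log\min\{L,1/\varepsilon\}\big\rceil+1,\qquad \sigma=\big\lceil\min\{18\beta,\sqrt J\}\big\rceil\ge2,\qquad\kappa=800\sigma .$$

A request is *present* if it is admitted, unfinished, and not dropped. A present request is *young* if $x_n<p_n$, and *grown* otherwise.

A *lane* consists of a set of present requests and a width. An iteration of the lane sorts its current members by increasing $x_n$. It serves the shortest prefix whose total context reaches the width, or all members if no prefix does.

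| Lane | Members | Width |
|---|---|---|
| Main | all present requests | $2M$ |
| Small | young requests with $p_n\le W$ | $W$ |
| Large | young requests with $p_n>W$ | $W$ |

**Algorithm 1 (FLAT).** In each frame:

1. Admit the waiting requests.
2. While the grown requests have total context above $112\sigma M$, drop a grown request with the largest $x_n$.
3. Run one iteration on all present requests.
4. Run $\sigma$ iterations of the main lane, stopping if it empties.
5. Run each of the other two lanes until it empties or its cost in this frame reaches $40M$.

**Proposition 2.** *On every $M$-feasible trace, FLAT with capacity $\kappa M$ drops at most a fraction $\varepsilon$ of the requests, and all other requests meet the SLO.*

Appendix A shows that every frame fits, and Appendix B counts the drops. This completes the proof of Theorem 1.

## V. Insights

### A. The Tax of Continuous Batching

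Under *continuous batching with direct admission*, the pool runs an iteration on all arrived, unfinished requests whenever it is free. This is the discipline of [1] when the batch limit does not bind.

**Theorem 2.** *Consider this discipline at capacity $\kappa M$.*

*(a) If $\kappa\ln(\kappa/900)\ge16\log(4L)$, it meets every SLO on every $M$-feasible trace.*

*(b) For each $\kappa\ge1$, there are $M$, $W$, and an $M$-feasible trace with $\log L=O(\kappa\log2\kappa)$ on which every request misses. In this trace, $o_n\le p_n$ for all $n$.*

The proof is in Appendix C. In the worst case over $M$ and $W$, continuous batching thus needs a factor $\Theta(\log L/\log\log L)$ for every positive attainment target. FLAT needs $O(\sqrt{\log L})$ for full attainment, and a constant for a fixed target such as $95\%$.

### B. The Role of Cache Growth

If $o_n\le p_n$ for all requests, none is ever grown, so none is dropped. The proof that frames fit works for every $\sigma\ge2$. Hence FLAT with $\sigma=2$ meets every SLO on such traces at a constant factor. The unbounded tax in Theorem 1 therefore requires outputs that outgrow their prompts.

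### C. The Value of Length Prediction

A scheduler that knows the output lengths must still batch requests to share the cost of reading the weights. New arrivals can catch such a batch when its cache is large.

**Theorem 3.** *For each integer $\kappa\ge1$, there are $M,W,L$ with $\log L=O(\kappa^5\log2\kappa)$ such that every deterministic online scheduler of capacity $\kappa M$ misses a request on some $M$-feasible trace, even if it learns $o_n$ on arrival.*

The proof is in Appendix D. For such schedulers and $\varepsilon=0$, the worst-case factor lies between $\Omega((\log L/\log\log L)^{1/5})$ and $O(\sqrt{\log L})$. We have not closed this gap.

## VI. Conclusion

We determined, up to constants, the worst-case capacity needed to meet a bound on every token gap online in SARA's bandwidth-bound decode model. At full attainment, better scheduling reduces the factor from $\log L/\log\log L$ to $\sqrt{\log L}$, and no online scheduler does better.

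These results concern arbitrary traces and do not contradict the Poisson analysis of [1]. The constants are large and we report no experiments, so the bounds describe scaling rather than device counts at current context lengths.

## Appendix A: Every Frame Fits

We show by induction that each frame costs at most $\kappa M/2$. Assume this for all frames before $k$, and consider the state at $T=k/2$, after Step 1.

Let $u_n=k-\lceil2r_n\rceil$ be the *age* of request $n$, so that $u_n/2\le T-r_n<(u_n+1)/2$. For $z=2,4,8,\dots$, *class $z$* consists of the present requests with $z/2\le x_n<z$. By feasibility, $W$ plus the context of any one unfinished request is at most $M$.

### A. A Window Inequality

Fix a lane and $z$. A request is *low* while it belongs to the lane and has $x_n<z$. A request that is low at some time has been low since its admission. The *low reading* is the reading done by this lane for low requests.

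Put $(a,b)=(\sigma M,2M)$ for the main lane, and $(a,b)=(5M,W)$ for the other two.

**Lemma 2.** *If a request stays low throughout $m$ frames, the low reading in those frames is at least $2am-bz$.*

*Proof.* The request takes part in fewer than $z$ iterations. Any lane iteration that skips it reads at least the lane's width, all for low requests.

- The main lane runs $\sigma m$ iterations, giving low reading at least $2M(\sigma m-z)$.
- The small lane spends at least $40Mm$. Its contexts are below $2W$, so each iteration costs less than $4W$. The low reading is at least $(40Mm-4Wz)/4$.
- The large lane spends at least $40Mm$. Each iteration serves a single low request, whose context is at least half the cost. ∎

Let $V_z$ be the total context of the lane's class-$z$ members that lie in $G$.

**Lemma 3.** *If $V_z>0$, there is $D\ge1$ such that*

$$V_z\le4MD/z,\qquad z\le2\beta D,\qquad (a-M)D-bz\le E_z, \tag{2}$$

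*where $E_z$ is the low reading so far for requests in $H$ of age at most $D$.*

*Proof.* Let $S(d)$ be the low reading in the last $d$ frames. Choose an integer $d\ge0$ maximizing $S(d)-ad$, and put $D=d+bz/a$. Then $S(d)\ge ad=aD-bz$.

Suppose a request of age $u>d$ is low at the start of frame $k-d$. Lemma 2 and maximality give

$$2a(u-d)-bz\le S(u)-S(d)\le a(u-d),$$

so $u\le D$. Thus every request that contributes to $S(d)$, or is low now, has age at most $D$.

A class-$z$ request has already received a token, so $D\ge1$. Requests of age at most $D$ therefore arrived in $[T-D,T]$. By (F2), those in $G$ contribute at most $MD$ to $S(d)$, which gives the third inequality. The first two also follow from (F2), since $z/2\le x_n<o_n$ in class $z$. ∎

### B. The Young Requests

Consider the small or large lane, and a class with $V_z>0$. Since $Wz\le2MD$, (2) gives

$$2MD\le E_z\le2\sum_{n\in H,\ u_n\le D}p_n\min\{z,x_n\}.$$

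By the induction hypothesis, $\sum_{u_n\le D}p_nx_n\le\kappa MD/2$. Hence the terms with $x_n>\kappa z$ contribute at most $MD$ to the right side. It follows that

$$V_z\le\frac{4MD}{z}\le8\sum_{n\in H,\ x_n\le\kappa z}p_n\min\{1,x_n/z\}.$$

For fixed $x$, the sum of $\min\{1,x/z\}$ over powers of two $z\ge x/\kappa$ is at most $\log\kappa+3$. By (F1), each of the two lanes has $\sum_zV_z\le16M(\log\kappa+3)$.

Young requests in $H$ have total context at most $4M$ by (F1). Present requests in $G$ with $x_n=0$ have age zero, so their total context is at most $M$ by (F2). The young requests thus have total context at most $(101+32\log\kappa)M$.

### C. The Cost of the Frame

Step 3 costs at most $(102+112\sigma+32\log\kappa)M$. Every lane iteration costs at most $4M$, so Steps 4 and 5 cost at most $(4\sigma+88)M$. For every $\sigma\ge2$, the total satisfies

$$\big(116\sigma+190+32\log(800\sigma)\big)M\le400\sigma M=\kappa M/2 .$$

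This completes the induction. By Step 3, every request that is not dropped meets the SLO. ∎

## Appendix B: The Number of Drops

**Lemma 4.** *After Step 1, any $J$ classes have total context at most $96\sigma M$.*

*Proof.* The small and large lanes give request $n$ at most $p_n$ tokens, so $x_n\le p_n+(\sigma+1)u_n$. By (F1),

$$\sum_Hx_n\le7\sigma M,\qquad\sum_H(p_n+x_n)\le8\sigma M .$$

Put $Q_z=\frac12\sum_H\min\{z,x_n\}^2$. Summing two geometric series gives $\sum_zQ_z/z\le2\sum_Hx_n\le14\sigma M$.

In the main lane, $E_z\le2Mz+Q_z$. If $V_z>0$, then (2) yields

$$(\sigma-1)MD\le4Mz+Q_z. \tag{3}$$

By the choice of $\sigma$, one of two cases holds.

- If $\sigma\ge\sqrt J$, then (3) gives $V_z\le\frac8\sigma(4M+Q_z/z)$. Over $J$ classes, this sums to at most $32\sigma M+112M$.
- If $\sigma\ge18\beta$, then $4Mz\le8\beta MD$ and $\beta\ge1$ reduce (3) to $\sigma MD/2\le Q_z$. Hence $\sum_zV_z\le112M$.

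Adding $8\sigma M$ for $H$ and using $\sigma\ge2$ proves the lemma. ∎

Consider the drop of a class-$z$ request, and put $y=z2^{-J}$. No grown request is in a higher class. Apply Lemma 4 to the at most $J$ classes covering $y\le x_n<z$. The grown requests with $x_n<y$ must then have total context above $16\sigma M\ge32M$. In particular, $y\ge2$. This is impossible if $2^J\ge L$, so in that case nothing is dropped.

Otherwise $2^{1-J}\le\varepsilon$. Since these requests are grown, they have $\sum x_n>16M$. By Step 3 they have $u_n\le x_n<y$, so they arrived within the last $y/2$ time units. By (F3), at most $3M/y$ of them have $o_n\ge y$, and those contribute at most $3M$ to $\sum x_n$.

The rest have $o_n<y$ and $\sum o_n>12M$. Charge $o_n/(12M)$ to each of them. Every drop distributes a charge of at least one.

Now fix a request $n$. It is charged only by classes $z>2^Jo_n$, and only during the at most $o_n$ frames in which it is present. The class-$z$ requests dropped in those frames have age below $z$, so they all arrived within an interval of length $z$. Their outputs are at least $z/2$, so by (F3) there are at most $12M/z$ of them. The total charge to $n$ is therefore at most

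$$\sum_{z>2^Jo_n}\frac{o_n}{z}\le2^{1-J}\le\varepsilon .$$

Summing over $n$ completes the proof of Proposition 2. ∎

## Appendix C: Proof of Theorem 2

### A. Upper Bound

It suffices to show that every iteration lasts at most $1/2$. Assume this for all iterations before one that starts at time $T$.

Number the iterations of the current busy period backward, giving the new one index $0$. Let $t_z$ be the total duration of those with indices in $\{1,\dots,z\}$, and put $A_z=t_z/z\le1/2$. Let $e_n$ be the index of the first iteration of request $n$. If $e_n<z$ then $T-r_n\le t_z$, and otherwise $T-r_n\ge t_z$.

Let $z_0$ be the least of $1,2,4,\dots$ with $A_{z_0}\le\kappa^{-1/2}$ or $z_0\ge2L$. We bound the reading in an iteration of index $j\le z_0/2$ in three parts.

*Requests with $e_n\ge z_0$.* If $z_0\ge2L$, these have already finished. Otherwise, one with context $y$ has read at least $(z_0-j)y/2\ge z_0y/4$ in iterations $j+1,\dots,z_0$. Their total context is thus at most $4\kappa MA_{z_0}\le4\sqrt\kappa M$.

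*Requests in $H$ with $e_n<z_0$.* If $z\le e_n<2z$ for a power of two $z$, then $T-r_n\ge t_z>z/\sqrt\kappa$. So $e_n\le2\sqrt\kappa(T-r_n)$. By (F1), their total context is at most $(2+4\sqrt\kappa)M$.

These two parts and the weights together cost at most $11\sqrt\kappa M$.

*Requests in $G$ with $e_n<z_0$.* Let $z\le z_0/2$ be a power of two. By (F2), those with $e_n<2z$ read at most $Mt_{2z}$ in total. For a power of two $z'\in[4z,z_0]$, those with $z'/2\le e_n<z'$ have $x_n\ge z'/4$ in each iteration $j\le z$ that serves them. By (F2), they read at most $8MA_{z'}$ in it.

Define $B_z=11\sqrt\kappa+8\sum_{z\le z'\le z_0}A_{z'}$, summing over powers of two. Adding the costs of iterations $1,\dots,z$ gives $\kappa A_z\le B_{2z}$, and hence

$$B_z\le(1+8/\kappa)B_{2z}.$$

The same estimates for $j=0$ show that the new iteration costs at most $MB_1$. Since $B_{z_0}\le15\sqrt\kappa$ and $z_0<4L$,

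$$B_1\le15\sqrt\kappa\,e^{8\log(4L)/\kappa}\le\kappa/2 ,$$

where the last step is the hypothesis on $\kappa$. ∎

### B. Lower Bound

Let $m=\lceil32\kappa\rceil$, and let $K$ be least with $(1+1/m)^K>8\kappa$. Put $L=m2^K$ and $W=1$, so that $\log L=O(\kappa\log2\kappa)$. For $0\le i\le K$, define

$$P_i=\frac M8\Big(1+\frac1m\Big)^i,\qquad p_0=P_0,\qquad p_i=\frac{P_{i-1}}m\ \ (i\ge1),\qquad o_i=m2^{K-i}.$$

Choose $M$ so that all $p_i$ are integers and at least $W+L$. Then $P_i=p_0+\dots+p_i$, and $M/(8m)\le p_i\le M/32$ for $i\ge1$.

Request $0$ arrives at time $0$. Request $i+1$ arrives as continuous batching completes the $(o_i/2)$-th iteration of request $i$. By induction, when request $i$ arrives, requests $0,\dots,i$ each have $o_i$ tokens left. The first iteration of request $K$ therefore contains every request and costs more than $P_K>\kappa M$. So every request misses.

For the hindsight schedule, serve request $0$ alone once per frame, at cost at most $M/4$. Serve request $i\ge1$ alone $\lfloor M/(8p_i)\rfloor\ge M/(16p_i)$ times per frame, also at cost at most $M/4$. The time from its arrival to the end of its last frame is at most

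$$1+\frac{8o_ip_i}M\le\frac{16o_ip_i}M\le\frac{o_iP_i}{2\kappa M}.$$

For $i<K$, this is at most $r_{i+1}-r_i$. Requests $1,\dots,K$ thus use disjoint frames, and the trace is $M$-feasible. ∎

## Appendix D: Proof of Theorem 3

Put $R=2^{15}\kappa^2$, $K=64\kappa R^2+1$, and $p_i=(128\kappa)^{K-i}$ for $1\le i\le K$. With $q=p_1$, set

$$W=L=Rq,\qquad M=16R^2q,\qquad\theta=128\kappa q .$$

Then $\log L=O(\kappa^5\log2\kappa)$.

*1) The workload.* Round $i$ starts at time $r_i$ and releases $q/p_i$ requests, each with input $p_i$ and output $Rp_i$. Such a request is *early* while $x_n<Rp_i/2$. Let $\Phi_i$ be the total online context of this burst's early requests.

The round ends as soon as $\Phi_i\ge\theta$ (type A), or at time $r_i+p_i$ if that has not happened (type B). The next round starts immediately. The scheduler is deterministic, so this defines a fixed trace.

*2) The scheduler misses.* In a type-B round, at most $\kappa Mp_i/W=16\kappa Rp_i$ completed iterations serve the burst. They read less than $16\kappa Rp_i\theta=qR^2p_i/16$ for its early requests. A request must read at least $R^2p_i^2/8$ to stop being early, so at least half remain early. Thus every round ends with $\Phi_i\ge q/2$.

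Stop at the first round end $T$ at which these final values sum to more than $2\kappa M$. This takes at most $K$ rounds, of which at most $2\kappa M/\theta+1=R^2/4+1$ have type A.

The rounds after round $i$ last at most $p_i/(64\kappa)$ in total. At most $Rp_i/4+1\le Rp_i/2$ iterations end during them, so all the counted requests are unfinished at $T$. By Lemma 1, one of them misses.

*3) The trace is $M$-feasible.* Give each type-B burst $R$ iterations per frame, at cost at most $3RW=3M/16$. Its last frame ends by $r_i+(p_i+1)/2\le r_i+p_i$, so these bursts use disjoint frames.

Give all type-A bursts one shared iteration per frame. Since $T-r_i\le2p_i$, burst $i$ has total context at most $5q+2(t-T)^+q/p_i$ in a frame starting at time $t$. It is unfinished only if $2(t-T)\le Rp_i$. Summing the geometric series, the shared iteration costs at most

$$W+5q(R^2/4+1)+2Rq\le5M/64+4W .$$

Each frame therefore costs at most $17M/64+4W<M/2$. ∎
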